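# How Many Samples Does Optimistic Sampling Need? An Exact Threshold for Reinforcement Learning with Multinomial Logistic Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *optimistic sampling* in episodic Markov decision processes with *multinomial logistic* (MNL) transitions. This method adds the largest of $M$ Gaussian perturbations to each Bellman backup and truncates the result. We show that the truncation determines how large $M$ must be. First, we prove that the regret bound stated for $\texttt{RRL-MNL}$ by Cho et al. (2024) does not hold: with its prescribed $M=\mathcal O(\log H)$, the algorithm can collect no reward for a number of episodes exponential in the dimension $d$. We then truncate the values at step $h$ to $[0,C_h]$. For horizon $H\ge3$, we prove that $\sqrt K$ regret over $K$ episodes, with polynomial dependence on the problem parameters, is attainable if and only if
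$$M\ge2\qquad\text{and}\qquad C_h\ge\frac{2^M}{2^M-1}\,(H-h+1)\quad\text{for all }h\ge2 .$$
For $M\ge2$ and caps below this threshold, we determine the worst-case loss per episode, including its constant. In particular, two samples and the caps $\frac32(H-h+1)$ attain the rate originally claimed, for every horizon. The same threshold appears in linear MDPs, where we reduce the sample size of $\texttt{LSVI-PHE}$ from $\mathcal O(d)$ to $\frac12\log_2K$ and show that no constant suffices.

## 1 Introduction

In *reinforcement learning* (RL), an agent must explore an unknown environment while it collects reward. Large state spaces call for function approximation, and Hwang and Oh [2] proposed to model the transitions by a multinomial logistic function of known features. For these MNL-MDPs, Cho et al. [1] introduced the randomized algorithm $\texttt{RRL-MNL}$, which is based on *optimistic sampling* [3, 4, 5]. It draws $M$ Gaussian vectors at each step, adds the most favorable perturbation to each Bellman backup, and truncates the result at the horizon $H$.

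In existing analyses, $M$ comes from a union bound. Ishfaq et al. [3] take $M=\mathcal O(d)$ in linear MDPs, and Cho et al. [1] present their $M=\mathcal O(\log H)$ as an improvement on this. In both works, truncation serves to keep the values bounded. However, truncation discards favorable noise and keeps unfavorable noise. All $M$ perturbations at a state are negative with probability $2^{-M}$, so a policy that spreads over many states will meet some states with very low estimates. This leads to the following question:

*How many samples does optimistic sampling need, and how does the answer depend on the truncation?*

We answer this question exactly. Zanette et al. [6] observed that truncation can damage the optimism of a randomized value function, and they avoided truncation for that reason. To our knowledge, the damage has not been quantified, and no necessary condition on $M$ was known for this method. Our contributions are as follows.

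- We construct an MNL-MDP on which $\texttt{RRL-MNL}$, with its prescribed parameters, collects no reward for $e^{\Omega(d)}$ episodes when $H$ is fixed (Theorem 1). This contradicts Theorem 1 of [1].

- For $M\ge2$ and truncation to $[0,C_h]$, we prove matching upper and lower bounds (Theorems 2 and 3). They identify the worst-case loss per episode as
$$\max_{2\le h\le H}\big(H-h+1-(1-2^{-M})C_h\big)_+ .$$
As a consequence, two samples suffice for the $\tilde{\mathcal O}(\kappa^{-1}d^{3/2}H^{3/2}\sqrt T)$ regret claimed in [1]. Here $T=KH$ and $\kappa$ is the curvature constant of the model.

- We characterize all sample sizes and caps for which some noise level gives $\sqrt K$ regret, including the boundary case (Theorem 4). For truncation to $[0,H]$, the least such sample size is exactly $\lceil\log_2H\rceil$. For truncation to $[0,H-h+1]$, no constant suffices, and about $\frac12\log_2K$ samples are needed (Proposition 1).

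- We extend the upper and lower bounds to linear MDPs (Theorem 5).

Appendix A discusses related work.

## 2 Problem Setting

We consider an episodic MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H\ge2$, transition kernels $P_h$, and rewards $r(s,a)\in[0,1]$. Let $V_h^\pi$ be the value function of a policy $\pi$. Let $\pi^*$ be a deterministic optimal policy, with value function $V_h^*$. We write $P_hf(s,a)=\sum_{s'}P_h(s'\mid s,a)f(s')$ and
$$H_h:=H-h+1,\qquad\text{so that}\qquad 0\le V_h^*\le H_h .$$
In episode $k$, the agent observes an initial state $s_1^k$, which may depend on the past, and plays a policy $\pi^k$. The regret is
$$\mathrm{Regret}(K):=\sum_{k=1}^K(V_1^*-V_1^{\pi^k})(s_1^k).$$

### 2.1 Multinomial Logistic MDPs

**Assumption 1 (MNL-MDP [2]).** There are reachable sets $\mathcal S_{s,a}\subseteq\mathcal S$, features $\varphi(s,a,s')\in\mathbb R^d$, and unknown transition cores $\theta_h^*\in\mathbb R^d$ such that $P_h=P_{\theta_h^*}$, where
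$$P_\theta(s'\mid s,a)=\frac{\exp(\varphi(s,a,s')^\top\theta)}{\sum_{\tilde s\in\mathcal S_{s,a}}\exp(\varphi(s,a,\tilde s)^\top\theta)},\qquad s'\in\mathcal S_{s,a}.$$
We set $\mathcal U:=\max_{s,a}|\mathcal S_{s,a}|$.

### 2.2 Assumptions

**Assumption 2 (Normalization).** We have $\|\varphi(s,a,s')\|_2\le1$ and $\|\theta_h^*\|_2\le L_\theta$. Each reachable set contains a state whose feature is zero.

**Assumption 3 (Known quantities).** The agent knows $r$, $\varphi$, and the reachable sets.

**Assumption 4 (Curvature).** There is $\kappa\in(0,1]$ such that $P_\theta(s'\mid s,a)P_\theta(\tilde s\mid s,a)\ge\kappa$ for all $(s,a)$, all distinct $s',\tilde s\in\mathcal S_{s,a}$, and all $\|\theta\|_2\le L_\theta$.

**Discussion of assumptions.** These are the assumptions of [1], with the feature norm scaled to one. The zero feature is used in their analysis of the estimator, and it can always be arranged by recentering and rescaling [13]. Taking $\theta=0$ in Assumption 4 gives $\mathcal U\le\kappa^{-1/2}$. The notation $\tilde{\mathcal O}$ hides logarithmic factors and a polynomial in $L_\theta$.

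## 3 Optimistic Sampling with Truncation from Above

### 3.1 Algorithm: $\texttt{RRL-MNL}$

We recall the algorithm of [1], with its prescribed regularization parameter, which equals one here.

**Transition core estimation.** Let $\ell_{k,h}(\theta)=-\log P_\theta(s_{h+1}^k\mid s_h^k,a_h^k)$. Starting from $A_{1,h}=I_d$ and $\theta_h^1=0$, the algorithm sets
$$
\begin{aligned}
A_{k+1,h}&=A_{k,h}+\frac\kappa2\sum_{s'\in\mathcal S_{s_h^k,a_h^k}}\varphi(s_h^k,a_h^k,s')\varphi(s_h^k,a_h^k,s')^\top,\\
\theta_h^{k+1}&=\operatorname*{argmin}_{\|\theta\|_2\le L_\theta}\ \tfrac12\|\theta-\theta_h^k\|_{A_{k+1,h}}^2+\theta^\top\nabla\ell_{k,h}(\theta_h^k).
\end{aligned}\tag{1}
$$

**Randomized value function.** The *dominant feature* $\hat\varphi_{k,h}(s,a)$ is a vector of largest $A_{k,h}^{-1}$-norm among $\{\varphi(s,a,s'):s'\in\mathcal S_{s,a}\}$. The algorithm draws independent vectors $\xi_{k,h}^{(m)}\sim\mathcal N(0,\sigma_k^2A_{k,h}^{-1})$ for $m\in[M]$ and $h\in[H]$. Starting from $V_{H+1}^k=0$, it computes the *scores*
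$$Y_h^k(s,a)=r(s,a)+P_{\theta_h^k}V_{h+1}^k(s,a)+\max_{m\in[M]}\hat\varphi_{k,h}(s,a)^\top\xi_{k,h}^{(m)}.\tag{2}$$
It sets $Q_h^k=\min\{Y_h^k,H\}$ and $V_h^k(s)=\max_aQ_h^k(s,a)$, and it acts greedily with respect to $Q_h^k$.

### 3.2 Regret Lower Bound of $\texttt{RRL-MNL}$

The proof of the following theorem is in Appendix C.

**Theorem 1 (Failure of $\texttt{RRL-MNL}$).** *Let $H\ge2$, $M\ge1$, and $\sqrt d>M2^{M+3}$. There is an MDP with two actions that satisfies Assumptions 1–4 with $L_\theta=1$, $\mathcal U=d$, and $\kappa=d^{-2}$, and has the following property. If $\sigma_k\ge H\sqrt d$ for all $k$, then with probability at least $1-K\exp(-2^{-M-4}d)$, $\texttt{RRL-MNL}$ collects no reward and*
$$\mathrm{Regret}(K)=(H-1)K .$$

**Discussion of Theorem 1.** Theorem 1 of [1] prescribes a sample size that depends only on $H$. Its noise level satisfies $\sigma_k^2\ge8H^2\kappa^{-1}d\log(1+k\,\mathcal U/d)\ge H^2d$ on our instance. Fix $H$, take $K=d^8$, and let $d\to\infty$. The claimed regret is then $\tilde{\mathcal O}(d^{7.5})$, while the actual regret is at least $d^8$ with probability tending to one.

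The gap is in the stochastic optimism lemma [1, Lemma 6]. Their Lemma 9 controls the Bellman errors along one fixed sequence of state-action pairs. The proof of Lemma 6 applies it to the average over all trajectories of $\pi^*$, and a small fraction of very negative terms can dominate that average.

The counterexample does not apply to their second algorithm, $\texttt{ORRL-MNL}$. Its centralized features have mean zero, so its randomized bonus is never negative.

**Proof Sketch of Theorem 1.** The optimal action leads to one of $d$ states with orthogonal features. At a fraction of about $2^{-M}$ of these states, the perturbation is negative and of order $\sigma_k/M$. At all other states, the estimate is at most $H$. The average is negative except with exponentially small probability, so the action is never tried.

## 4 The Exact Threshold under Two-Sided Truncation

Theorem 1 suggests truncating from below as well. Whether this is enough depends on how the upper caps compare with $M$.

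### 4.1 Algorithm: $\texttt{TRRL-MNL}$

Write $[x]_0^C:=\min\{\max\{x,0\},C\}$. Fix finite *caps* $C_h\ge H_h$, and let $\bar C:=\max_hC_h$.

> **Algorithm 1: $\texttt{TRRL-MNL}$ (Two-sided truncation of $\texttt{RRL-MNL}$)**
>
> **Inputs:** sample size $M$, caps $C_1,\dots,C_H$, noise level $\sigma$, constants $\kappa$ and $L_\theta$.
>
> For each episode $k=1,\dots,K$:
> 1. Observe $s_1^k$. Draw independent $\xi_{k,h}^{(m)}\sim\mathcal N(0,\sigma^2A_{k,h}^{-1})$ for $m\in[M]$ and $h\in[H]$.
> 2. For $h=H,\dots,1$, compute $Y_h^k$ by (2) and set $V_h^k(s)=\max_a[Y_h^k(s,a)]_0^{C_h}$.
> 3. For $h=1,\dots,H$, play $a_h^k\in\operatorname{argmax}_aY_h^k(s_h^k,a)$ and update by (1).

**Remark 1.** The chosen action also maximizes the truncated score, so step 3 is a tie-breaking rule for the greedy policy. The computational cost is that of $\texttt{RRL-MNL}$.

**Price of truncation.** For $q\in(0,1)$, define
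$$\Delta(q):=\max_{2\le h\le H}\big(H_h-(1-q)C_h\big)_+ .\tag{3}$$
Under very large noise, a truncated score is $0$ with probability about $2^{-M}$ and is $C_h$ otherwise. Thus $\Delta(2^{-M})$ is the largest amount by which its mean can fall short of the optimal value. Step $1$ is excluded because no backup averages over it.

### 4.2 Regret Bounds of $\texttt{TRRL-MNL}$

The proofs of the next two theorems are in Appendices D and C, respectively. Let $\alpha=\tilde{\mathcal O}(\sqrt{d/\kappa})$ be the confidence radius of the estimator (1), given in Lemma 7.

**Theorem 2 (Upper bound).** *Suppose that Assumptions 1–4 hold, $M\ge2$, and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\epsilon\in(0,1]$ and $\sigma=5M\bar C\alpha/\epsilon$, then*
$$\mathrm{Regret}(K)\le K\,\Delta\big((1+\epsilon)2^{-M}\big)+\tilde{\mathcal O}\big(\epsilon^{-1}M^{3/2}\kappa^{-1}d^{3/2}\bar C\sqrt{HT}\big).$$

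*(b) If $\sigma=3\bar C\alpha/\kappa$, then*
$$\mathrm{Regret}(K)\le K\,\Delta(2^{-M})+\tilde{\mathcal O}\big(M^{1/2}\kappa^{-2}d^{3/2}\bar C\sqrt{HT}\big).$$

**Theorem 3 (Lower bound).** *Let $M\ge1$, $\epsilon\in(0,1)$, $d\ge3$, and $\sigma\ge2MH/\epsilon$. There is an MDP satisfying Assumptions 1–4 with $L_\theta=1$ and $\kappa=d^{-2}$ on which, with probability at least $1-K\exp(-\epsilon^22^{-M-4}d)$,*
$$\mathrm{Regret}(K)\ge K\,\Delta\big((1-\epsilon)2^{-M}\big).$$

**Discussion of Theorems 2 and 3.** The noise level in Theorem 2(a) satisfies the hypothesis of Theorem 3, so both bounds apply to the same algorithm. Fix $H$, $M$, $\epsilon$, and the caps. Take $\kappa=d^{-2}$ and $K=d^8$, and let $d\to\infty$. The worst-case regret per episode then lies between $\Delta((1-\epsilon)2^{-M})$ and $\Delta((1+\epsilon)2^{-M})+o(1)$.

The price (3) is a maximum over steps, so the losses from truncation do not accumulate along the horizon. This is why the sample size need not grow with $H$.

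**Corollary 1.** *In each of the following cases, $\texttt{TRRL-MNL}$ has regret $\tilde{\mathcal O}(\kappa^{-1}d^{3/2}H^{3/2}\sqrt T)$ with high probability:*

1. *$C_h=\frac32H_h$ and $M=2$;*
2. *$C_h=H$ and $M=\lceil\log_2H\rceil+1$;*
3. *$C_h=H_h$ and $M=\max\{2,\lceil\frac12\log_2K\rceil\}$.*

This follows from Theorem 2(a), with $\epsilon=1/3$ in the first case and $\epsilon=1$ in the others. The linear term vanishes in the first two cases and is at most $2H\sqrt K$ in the third. The second case repairs the result of [1]. It suffices to add truncation at zero and to multiply the noise level by $\mathcal O(\log H)$.

**Proof Sketch of Theorem 2.** We prove optimism in expectation. Expectations commute with averages over next states, so correlations between states play no role. The key step is an inequality for the maximum $N$ of $M\ge2$ standard Gaussians (Lemma 1). For every noise scale $\tau$, there is $\mu\in[0,1]$ such that
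$$\mathbb E[x+\tau N]_0^C\ \ge\ (1-\mu)\,x+\mu\,(1-2^{-M})C\qquad\text{for all }x\in[0,C].$$
The right side is affine in $x$, so the inequality also applies when $x$ is a random backup. Backward induction then shows that the expected initial score is at least $V_1^*(s_1^k)-\Delta$.

In part (a), we absorb the estimation error into a small shift of $N$. In part (b), we use the fact that estimation error matters only where $V_{h+1}^*$ varies over the reachable states. At such states $V_h^*$ is strictly below $H_h$, and this slack covers the error.

### 4.3 The Number of Samples

Fix $H$, $M$, and the caps. We call this configuration *efficient* if there are a noise level $\sigma=\sigma(d,\kappa,L_\theta,K)$ and a polynomial $p$ such that
$$\mathbb E\,\mathrm{Regret}(K)\le p(d,\kappa^{-1},L_\theta,\log K)\sqrt K$$
for all $K\ge2$ and all MDPs satisfying Assumptions 1–4. The proof of the following characterization is in Appendix E.

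**Theorem 4 (Exact threshold).** *Let $H\ge3$. A configuration is efficient if and only if*
$$M\ge2\qquad\text{and}\qquad C_h\ge\frac{2^M}{2^M-1}H_h\quad\text{for all }2\le h\le H.$$
*If the second condition fails, then for every $\sigma$ the expected regret is $\Omega(K)$ on some MDP with $d,\kappa^{-1},L_\theta=K^{o(1)}$. If $M=1$, then for every $\sigma$ it is $\Omega(K^{3/4}/\sqrt{\log K})$ on some MDP with $d=L_\theta=1$ and $\kappa=1/6$.*

For the common choice $C_h=H_h$, no fixed $M$ is efficient. The next result, proved in Appendix C, shows that the third case of Corollary 1 is sharp.

**Proposition 1.** *Let $C_h=H_h$ and $K\ge2$. Suppose that $d\ge32M^2(M+2\log(8K))$, $H\ge M+8+\log_2\log(4K)$, and $\sigma\ge8MH$. There is an MDP satisfying Assumptions 1–4 with $\mathcal U=2$, $L_\theta=1$, and $\kappa=1/6$ on which $\mathrm{Regret}(K)\ge2^{-M-4}K$ with probability at least $1/2$.*

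**Discussion of Theorem 4 and Proposition 1.** For $M\le\frac12\log_2K$, Proposition 1 applies with $d$ and $H$ polylogarithmic in $K$. We obtain the following sample sizes.

| Truncation at step $h$ | Least $M$ giving $\tilde{\mathcal O}(\sqrt K)$ regret |
|---|---|
| $[0,cH_h]$ with $c\ge4/3$ | $2$ |
| $[0,cH_h]$ with $1<c<4/3$ | $\lceil\log_2\frac c{c-1}\rceil$ |
| $[0,H]$ | $\lceil\log_2H\rceil$ |
| $[0,H_h]$, in the regime of Proposition 1 | $\frac12\log_2K\pm\mathcal O(\log\log K)$ |

The order $\log H$ proposed in [1] is therefore necessary for truncation to $[0,H]$. The reason is that the cap $H$ exceeds the largest value at step $2$ only by the factor $H/(H-1)$.

**Linear MDP extension.** In a linear MDP [11], the same procedure can be run with least-squares backups (Appendix F). With $C_h=H_h$, it is $\texttt{LSVI-PHE}$ [3], with ties broken as in Remark 1.

**Theorem 5 (Linear MDPs).**

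*(a) Let $M\ge2$, $\epsilon\in(0,1]$, and $\delta\in(0,1)$. For a suitable $\sigma=\tilde{\mathcal O}(\epsilon^{-1}M^{3/2}\bar C\sqrt d)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le K\,\Delta\big((1+\epsilon)2^{-M}\big)+\tilde{\mathcal O}\big(\epsilon^{-1}M^2d^{3/2}\bar C\sqrt{HT}\big).$$

*(b) Let $H=2$, $M\ge1$, and $\Delta:=\Delta(2^{-M})>0$. Let $\sigma\ge\sqrt d$ and $K\ge4\sigma^2d$. There are a linear MDP and a fixed sequence of initial states for which $\mathrm{Regret}(K)\ge\Delta K/24$ with probability at least $1-c_1KMd\,e^{-c_2\Delta^4d}$. Here $c_1,c_2>0$ are absolute constants.*

By part (a), $\texttt{LSVI-PHE}$ keeps its $\tilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ regret with $\max\{2,\lceil\frac12\log_2K\rceil\}$ samples. By part (b), that bound fails for $M\le\frac15\log_2d$ when $\sqrt d\le\sigma\le\mathrm{poly}(d)$ and $K$ is a large enough power of $d$. In this regime, $\Theta(\log d)$ samples are necessary and sufficient.

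## 5 Conclusions

The sample size of optimistic sampling must be chosen together with the truncation. With truncation from above only, $\texttt{RRL-MNL}$ can fail for exponentially many episodes. With two-sided truncation, $M\ge2$ samples suffice exactly when each cap after the first step is at least $2^M/(2^M-1)$ times the largest possible value. Raising the caps $H-h+1$ by one third therefore reduces the sample size to two, for every horizon, dimension, and number of episodes.

---

## Appendix A. Related Work

| Algorithm | Model | Truncation | Sample size | Regret |
|---|---|---|---|---|
| $\texttt{OPT-RLSVI}$ [6] | Linear | Default values | $1$ | $\tilde{\mathcal O}(d^2H^2\sqrt T)$ |
| $\texttt{LSVI-PHE}$ [3] | Linear | $[0,H_h]$ | $\mathcal O(d)$ | $\tilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ |
| $\texttt{LSVI-PHE}$ (**Theorem 5**) | Linear | $[0,H_h]$ | $\lceil\frac12\log_2K\rceil$ | $\tilde{\mathcal O}(d^{3/2}H^{3/2}\sqrt T)$ |
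| $\texttt{RRL-MNL}$ [1] (**Theorem 1**) | MNL | $(-\infty,H]$ | $\mathcal O(\log H)$ | Linear for $e^{\Omega(d)}$ episodes |
| $\texttt{TRRL-MNL}$ (**Corollary 1**) | MNL | $[0,\frac32H_h]$ | $2$ | $\tilde{\mathcal O}(\kappa^{-1}d^{3/2}H^{3/2}\sqrt T)$ |

**RL with MNL function approximation.** After [2], the works [1, 12] removed $\kappa^{-1}$ from the leading term of the regret. Park et al. [13] proved an $\Omega(dH^{3/2}\sqrt K)$ lower bound, and Boudart et al. [14] obtained variance-aware minimax bounds. Their optimistic algorithms have smaller regret than the randomized family studied here. We take the estimator and the dominant-feature perturbation from [1].

**Truncation of randomized value functions.** Russo [10] analyzes tabular randomized value iteration without truncation. The works [6, 7] note the conflict between truncation and optimism, and they use optimistic default values where the uncertainty is large. Xiong et al. [8] truncate at $\pm2H_h$ and act on untruncated scores. Raising the cap thus already appears in their work, where it limits how often truncation occurs. Their perturbations share one scalar seed and all have the same sign, so the averaging effect behind (3) does not arise. Optimism in expectation is used in the Bayesian analysis of [9]. Our new ingredient is the sharp inequality in Lemma 1.

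**Sample and ensemble sizes.** The analyses in [1, 3, 4, 5] choose $M$ so that the perturbations at many states or items are favorable simultaneously. Ishfaq et al. [3] observe that small $M$ works in their experiments. Ishfaq et al. [15] state a constant-probability regret bound for one Langevin sample with truncation to $[0,H_h]$. Theorem 5(b) rules out such a bound for exact Gaussian samples; we do not analyze the Langevin iterates. The works [16, 17] study the size of persistent ensembles in linear bandits, and [18] studies quantiles of ensembles in tabular MDPs. In our setting, the samples are redrawn in every episode.

## Appendix B. Notations & Definitions

Let $\Phi$ be the standard normal distribution function. The letter $N$, with or without indices, denotes the maximum of $M$ independent standard Gaussians. Since $\Phi'\le1/2$, for $t\ge0$ we have
$$2\Phi(-t)\ge(1-t)_+,\qquad\mathbb P(N\le-t)=\Phi(-t)^M\ge2^{-M}(1-Mt).\tag{4}$$
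For $B\sim\mathrm{Binomial}(n,p)$ and $\gamma\in(0,1)$, we use the Chernoff bounds
$$\mathbb P(B\le(1-\gamma)np)\le e^{-\gamma^2np/2},\qquad\mathbb P(B\ge2np)\le e^{-np/3}.\tag{5}$$

Let $\mathcal F_k$ be generated by $s_1^k$ and everything before episode $k$, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The *width* and the *perturbation* are
$$w_{k,h}(s,a):=\|\hat\varphi_{k,h}(s,a)\|_{A_{k,h}^{-1}}\le1,\qquad\nu_{k,h}(s,a):=\max_m\hat\varphi_{k,h}(s,a)^\top\xi_{k,h}^{(m)}.$$
Given $\mathcal F_k$, the variable $\nu_{k,h}(s,a)$ has the law of $\sigma w_{k,h}(s,a)N$, and the functions $\nu_{k,1},\dots,\nu_{k,H}$ are independent. We also set
$$\Gamma_{k,h}:=\max_m\|\xi_{k,h}^{(m)}\|_{A_{k,h}},\qquad W_k:=\frac1H\sum_{h=1}^Hw_{k,h}(s_h^k,a_h^k)^2,\qquad\mathrm{reg}_k:=(V_1^*-V_1^{\pi^k})(s_1^k).$$
The *good event* $\mathcal E_k\in\mathcal F_k$ is the event that $\|\theta_h^k-\theta_h^*\|_{A_{k,h}}\le\alpha$ for all $h$.

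## Appendix C. Detailed Lower Bound Analysis (Theorems 1 and 3, Proposition 1)

In all our MNL instances, unspecified features and rewards are zero. There are two actions, and they coincide except at one decision state.

### C.1 The Hard Instance

For $d\ge3$, $2\le h\le H$, and $v\in[0,H_h]$, define $\mathcal M(h,v)$ as follows.

- Each episode passes deterministically through states $z_1,\dots,z_{h-1}$.
- At $z_{h-1}$, the *safe* action leads to an absorbing state with reward $v/H_h$ per step.
- At $z_{h-1}$, the *risky* action leads to a uniformly random state among $x_1,\dots,x_d$.
- State $x_i$ has reward $1$ and two reachable states, with features $e_i$ and $0$. Both are absorbing and have reward $1$.

All transition cores are zero. Since $e/(1+e)^2>1/6$, Assumptions 1–4 hold with $L_\theta=1$ and $\kappa=d^{-2}$. The safe action has value $v$, and the risky action has value $H_h$.

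Suppose that only the safe action has been played before episode $k$. Then all features used in (1) have been zero, so every Gram matrix is $I_d$ and every estimate is $0$. The absorbing states receive no noise, and their values are computed exactly. Hence
$$Y_{h-1}^k(z_{h-1},\text{safe})=v,\qquad Y_{h-1}^k(z_{h-1},\text{risky})=\frac1d\sum_{i=1}^dV_h^k(x_i),\qquad Y_h^k(x_i,\cdot)=H_h+\sigma_kN_i,\tag{6}$$
where $N_1,\dots,N_d$ are independent given the past. For Algorithm 1, we have $\sigma_k=\sigma$. In each proof below, we bound the conditional probability of a first risky action and take a union bound over the $K$ episodes.

### C.2 Proof of Theorem 1

Use $\mathcal M(2,0)$. Let $B$ count the indices with $N_i\le-1/(2M)$. By (4), each index is counted with probability at least $2^{-M-1}$. By (5), we have $B\ge2^{-M-2}d$ except with probability $\exp(-2^{-M-4}d)$.

Every $V_2^k(x_i)$ is at most $H$, and the counted ones are at most $H-\sigma_k/(2M)$. By (6), the risky score is at most
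$$H-\frac Bd\cdot\frac{\sigma_k}{2M}\le H\Big(1-\frac{\sqrt d}{M2^{M+3}}\Big)<0 .$$
The agent therefore plays the safe action, collects no reward, and loses $H-1$. ∎

### C.3 Proof of Theorem 3

Let $q=(1-\epsilon)2^{-M}$. We may assume that $\Delta(q)>0$. Let $h$ attain the maximum in (3), and use $\mathcal M(h,v)$ with $v=(1-q)C_h=H_h-\Delta(q)$.

Let $B$ count the indices with $N_i\le-H/\sigma$. At these indices, $V_h^k(x_i)=0$. By (4), each index is counted with probability $p\ge(1-\epsilon/2)2^{-M}$. Since $(1-\epsilon/2)p\ge q$, the bound (5) gives $B>qd$ except with probability
$$e^{-\epsilon^2pd/8}\le\exp(-\epsilon^22^{-M-4}d).$$
When $B>qd$, the risky score is less than $(1-q)C_h=v$. The agent then plays the safe action and loses $\Delta(q)$. ∎

### C.4 Proof of Proposition 1

We replace the coordinate vectors by many more unit vectors. Let $j=\lceil M+6+\log_2\log(4K)\rceil\le H-1$ and $n=2^j$.

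Let $Z$ be a $d\times M$ standard Gaussian matrix with columns $Z_m$, and let $\gamma=1/(4M)$. Apply Lemma 9 with $t=\sqrt{2\log(8K)}$. The hypothesis on $d$ gives $\sqrt M+t\le\gamma\sqrt d$. Thus, except with probability $1/(4K)$, all singular values of $Z/\sqrt d$ lie in $[1-\gamma,1+\gamma]$.

Fix such a $Z$, and let $g\sim\mathcal N(0,I_d)$. The density of $Z^\top g/\sqrt d$ is at least $\big(\frac{1-\gamma}{1+\gamma}\big)^M\ge\frac12$ times that of $\mathcal N(0,(1-\gamma)^2I_M)$. By (4), all its coordinates are at most $-1/(4M)$ with probability at least
$$\tfrac12\Phi\big(-\tfrac1{2M}\big)^M\ge2^{-M-2}.$$
Also, $\mathbb P(\|g\|_2>2\sqrt d)\le e^{-d/2}\le2^{-M-3}$. Hence $u=g/\|g\|_2$ satisfies
$$\max_mu^\top Z_m\le-1/(8M)\tag{7}$$
with probability at least $2^{-M-3}$.

Draw $n$ independent copies of $u$. By (5), more than $2^{-M-4}n$ of them satisfy (7), except with probability $\exp(-2^{-M-6}n)\le1/(4K)$. By Fubini's theorem, there are fixed unit vectors $u_1,\dots,u_n$ for which this holds with probability at least $1-1/(2K)$ over $Z$.

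Now place the decision at step $1$. The risky action enters a uniform binary tree whose leaves $x_1,\dots,x_n$ are reached at step $j+1$. The leaves are as in Section C.1, with $u_i$ in place of $e_i$. The safe action has total reward $(1-2^{-M-4})H_{j+1}$.

Until the first risky action, the noise vectors at step $j+1$ have the law of $\sigma Z_1,\dots,\sigma Z_M$. Since $\sigma\ge8MH$, every leaf satisfying (7) has estimated value $0$. The other leaves have estimated value at most $H_{j+1}$. So in each episode, except with probability $1/(2K)$, the agent plays the safe action and loses $2^{-M-4}H_{j+1}\ge2^{-M-4}$. ∎

## Appendix D. Detailed Regret Analysis for $\texttt{TRRL-MNL}$ (Theorem 2)

We first prove the lemmas and then combine them in Section D.5.

### D.1 A Sharp Inequality for Truncated Gaussian Maxima

**Lemma 1.** *Let $M\ge2$, $\epsilon\in[0,1]$, $b=\epsilon/(5M)$, and $q=(1+\epsilon)2^{-M}$. For all $C>0$ and $\tau\ge0$, there is $\mu\in[0,1]$ such that*
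$$\mathbb E[x+\tau(N-b)]_0^C\ge(1-\mu)x+\mu(1-q)C\qquad\text{for all }x\in[0,C].$$
*If $\epsilon=0$, then also $3C\mu\ge(1-\mu)\tau$.*

*Proof.* For $\tau=0$, take $\mu=0$. Otherwise, rescale so that $C=1$, and put $L=1/\tau$. Define
$$F(y):=\mathbb P(N>y)=1-\Phi(y)^M,\qquad G(y):=\mathbb P(N\le-y)=\Phi(-y)^M .$$

*Step 1: an affine lower bound.* For $x\in[0,1]$ and $z\in\mathbb R$,
$$[x+z]_0^1=x+\min\{z_+,1-x\}-\min\{z_-,x\}.$$
Moreover,
$$\min\{z_+,1-x\}\ge(1-x)\min\{z_+,1\},\qquad\min\{z_-,x\}\le\min\{z_-,1\}-(1-x)\mathbb 1\{z_-\ge1\}.$$
Set $z=(N-b)/L$ and take expectations. This gives
$$\mathbb E[x+z]_0^1\ge x+\mu_b(1-x)-\rho_b,\tag{8}$$
where
$$
\begin{aligned}
\mu_b&:=\mathbb E\min\{z_+,1\}+\mathbb P(z_-\ge1)=\frac1L\int_0^LF(y+b)\,dy+G(L-b),\\
\rho_b&:=\mathbb E\min\{z_-,1\}=\frac1L\int_0^LG(y-b)\,dy .
\end{aligned}
$$
We have $0\le\mu_b\le\mathbb P(z>0)+\mathbb P(z<0)=1$. By (8), the first claim holds with $\mu=\mu_b$ once we show that $\rho_b\le q\mu_b$.

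*Step 2: the case $b=0$.* Since $LG(L)=\int_0^L(yG(y))'\,dy$,
$$L\mu_0=\int_0^L\big(F(y)+G(y)+yG'(y)\big)\,dy .$$
Fix $y\ge0$, and let $p=\Phi(-y)\le1/2$. Then
$$(1-p)^M-p^M=(1-2p)\sum_{i=0}^{M-1}(1-p)^ip^{M-1-i}\le1-2p,$$
so $F(y)+G(y)\ge2p$. Next, $y\Phi'(y)\le\Phi(y)-\frac12=\frac12-p$. Since $M\ge2$, we also have $Mp^{M-1}\le M2^{2-M}p\le2p$. Therefore
$$-yG'(y)=Mp^{M-1}\,y\Phi'(y)\le p(1-2p).$$
The integrand is thus at least $p+2p^2\ge4p^2$, and
$$\mu_0\ge\frac1L\int_0^L(2\Phi(-y))^2\,dy\ge\frac1L\int_0^L(2\Phi(-y))^M\,dy=2^M\rho_0 .\tag{9}$$
This proves the first claim for $\epsilon=0$.

By (4) and (9), $\mu_0\ge\frac1L\int_0^L(1-y)_+^2\,dy$. For $L\ge1$, the right side is $1/(3L)$. For $L\le1$, it is $1-L+L^2/3$, and
$$(1-L+L^2/3)(1+3L)=1+L\big((L-\tfrac43)^2+\tfrac29\big)\ge1 .$$
In both cases $\mu_0\ge1/(1+3L)$, which is the second claim.

*Step 3: the shift.* Let $J$ be positive, smooth, log-concave, and decreasing to zero. Its hazard rate $-J'/J$ is nondecreasing. The $J$-weighted average of the hazard rate over an interval therefore cannot decrease when either endpoint moves to the right. For $t\le t_0$, this gives
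$$-\frac d{dt}\log\int_t^{t+L}J=\frac{\int_t^{t+L}(-J')}{\int_t^{t+L}J}\le\frac{\int_{t_0}^\infty(-J')}{\int_{t_0}^\infty J}=\frac{J(t_0)}{\int_{t_0}^\infty J}.\tag{10}$$
Both $F$ and $G$ are log-concave, because they are tails of the log-concave density $M\Phi^{M-1}\Phi'$.

For $J=G$ and $t_0=0$, the bound (4) shows that the right side of (10) is at most $1/\int_0^1(1-y)^M\,dy=M+1$. Integrating over $t\in[-b,0]$ gives $\rho_b\le e^{(M+1)b}\rho_0$.

For $J=F$, take $t_0=1/10\ge b$. The ratio $F(y)/\Phi(-y)=\sum_{i<M}\Phi(y)^i$ is nondecreasing. Hence the right side of (10) is at most
$$\frac{\Phi(-t_0)}{\int_{t_0}^\infty\Phi(-y)\,dy}\le\frac{1/2}{(2\pi)^{-1/2}-1/20}<\frac32 .$$
Integrating over $t\in[0,b]$ and using $G(L-b)\ge G(L)$ gives $\mu_b\ge e^{-3b/2}\mu_0$.

Combining these bounds with (9), we obtain
$$\rho_b\le e^{(M+5/2)b}\,2^{-M}\mu_b\le e^{0.45\epsilon}\,2^{-M}\mu_b\le q\mu_b .\qquad∎$$

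### D.2 Bound on Prediction Error

The following lemma is a form of [1, Lemma 4].

**Lemma 2.** *Suppose that the values of $f$ on $\mathcal S_{s,a}$ lie in an interval of length $\omega$. Then on $\mathcal E_k$,*
$$|(P_{\theta_h^k}-P_h)f(s,a)|\le\omega\,\alpha\,w_{k,h}(s,a).$$

*Proof.* Let $\theta(t)=\theta_h^*+t(\theta_h^k-\theta_h^*)$. The derivative of $t\mapsto P_{\theta(t)}f(s,a)$ is the covariance of $f(s')$ and $\varphi(s,a,s')^\top(\theta_h^k-\theta_h^*)$ under $P_{\theta(t)}$. The first variable differs from its mean by at most $\omega$. By the Cauchy–Schwarz inequality, the second is at most $\alpha w_{k,h}(s,a)$ in absolute value. Integrating over $t\in[0,1]$ proves the claim. ∎

### D.3 Optimism in Expectation

Fix $k$. We treat the two parts of Theorem 2 together.

- In case (a), let $\epsilon$ be as in the theorem, and let $\tilde P_h=P_h$.
- In case (b), let $\epsilon=0$, and let $\tilde P_h=P_{\theta_h^k}$.

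Put $b=\epsilon/(5M)$, $q=(1+\epsilon)2^{-M}$, and $\Delta=\Delta(q)$. Define the reduced caps $D_h:=(H_h-\Delta)_+/(1-q)$. By (3), $D_h\le C_h$ for $2\le h\le H$.

We compare the algorithm with a recursion that follows $\pi^*$. Let $U_{H+1}=0$. For $2\le h\le H$ and $a=\pi_h^*(s)$, let
$$U_h(s):=\big[r(s,a)+\tilde P_hU_{h+1}(s,a)+\nu_{k,h}(s,a)-b\sigma w_{k,h}(s,a)\big]_0^{D_h}.\tag{11}$$

**Lemma 3.** *On $\mathcal E_k$, we have $\mathbb E_kU_h(s)\ge V_h^*(s)-\Delta$ for all $s$ and all $2\le h\le H+1$.*

*Proof.* We use backward induction. The claim is trivial if $D_h=0$, since then $H_h\le\Delta$. This covers $h=H+1$. Suppose that $D_h>0$, and abbreviate $r=r(s,a)$ and $w=w_{k,h}(s,a)$. Let $\mu$ be given by Lemma 1 with $C=D_h$ and $\tau=\sigma w$.

First suppose that $D_{h+1}=0$. Then $U_{h+1}=0$ and $V_h^*(s)\le r+H_{h+1}\le r+\Delta$. Monotonicity and Lemma 1 with $x=\min\{r,D_h\}$ give
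$$\mathbb E_kU_h(s)\ge\min\{r,(1-q)D_h\}=\min\{r,H_h-\Delta\}\ge V_h^*(s)-\Delta .$$

Now suppose that $D_{h+1}>0$. Then $D_h\ge1+D_{h+1}$, so $X:=r+\tilde P_hU_{h+1}(s,a)$ lies in $[0,D_h]$. Given $\mathcal F_k$, the variable $X$ is independent of $\nu_{k,h}$. Lemma 1 and the induction hypothesis give
$$\mathbb E_kU_h(s)\ge(1-\mu)\big(r+\tilde P_hV_{h+1}^*(s,a)\big)+\mu H_h-\Delta .\tag{12}$$
In case (a), we have $r+\tilde P_hV_{h+1}^*(s,a)=V_h^*(s)\le H_h$, and the claim follows.

In case (b), let $\omega$ be the difference between the largest and smallest values of $V_{h+1}^*$ on $\mathcal S_{s,a}$. By Lemma 2,
$$r+\tilde P_hV_{h+1}^*(s,a)\ge V_h^*(s)-\omega\alpha w .$$
By Assumption 4, each reachable state has probability at least $\kappa$, so $V_h^*(s)\le H_h-\kappa\omega$. Substituting both bounds into (12) gives
$$\mathbb E_kU_h(s)\ge V_h^*(s)-\Delta+\omega\big(\mu\kappa-(1-\mu)\alpha w\big).$$
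The second claim of Lemma 1 gives $\mu\ge(1-\mu)\sigma w/(3\bar C)=(1-\mu)\alpha w/\kappa$. Hence the last term is nonnegative. ∎

**Lemma 4 (Optimism in expectation).** *On $\mathcal E_k$, we have $\mathbb E_kY_1^k(s_1^k,a_1^k)\ge V_1^*(s_1^k)-\Delta$.*

*Proof.* Since $0\le V_{h+1}^k\le\bar C$, Lemma 2 gives
$$\big|Y_h^k-r-P_hV_{h+1}^k-\nu_{k,h}\big|\le\bar C\alpha\,w_{k,h}\quad\text{pointwise}.\tag{13}$$
Backward induction shows that $V_h^k\ge U_h$ for $h\ge2$. In case (a), the induction step uses (13) and $\bar C\alpha=b\sigma$. In case (b), it uses (2) directly. Both cases use $D_h\le C_h$.

In both cases $\bar C\alpha\le\sigma/3$, while $\mathbb EN\ge1/\sqrt\pi>1/3$ for $M\ge2$. Apply (13) at $(s_1^k,\pi_1^*(s_1^k))$, and let $w$ be the width there. Since $a_1^k$ maximizes the score, Lemma 3 yields
$$\mathbb E_kY_1^k(s_1^k,a_1^k)\ge V_1^*(s_1^k)-\Delta+(\sigma\,\mathbb EN-\bar C\alpha)w\ge V_1^*(s_1^k)-\Delta .\qquad∎$$

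### D.4 Bound on Estimation Part

Define
$$R_k:=\mathbb E_{\pi^k}\Big[\sum_{h=1}^H(\sigma+\Gamma_{k,h})\,w_{k,h}(s_h,a_h)\ \Big|\ s_1=s_1^k\Big],$$
where the expectation is over the trajectory, with the past and the noise held fixed.

**Lemma 5.** *We have $\mathbb E_kR_k\le2\sigma H\sqrt{Md\,\mathbb E_kW_k}$. Moreover, if $Y_h^k\le r+P_hV_{h+1}^k+\nu_{k,h}+\sigma w_{k,h}$ pointwise for every $h$, then*
$$Y_1^k(s_1^k,a_1^k)\le V_1^{\pi^k}(s_1^k)+R_k .$$

*Proof.* Since $\mathbb E_k\Gamma_{k,h}^2\le Md\sigma^2$, we have $\mathbb E_k(\sigma+\Gamma_{k,h})^2\le4Md\sigma^2$. The first claim follows from the Cauchy–Schwarz inequality.

For the second claim, $\nu_{k,h}\le\Gamma_{k,h}w_{k,h}$ gives
$$Y_h^k\le r+P_hV_{h+1}^k+(\sigma+\Gamma_{k,h})w_{k,h}.$$
The right side is nonnegative. Its value at $(s,\pi_h^k(s))$ therefore also bounds $V_h^k(s)$. Subtracting the Bellman equation of $\pi^k$ and iterating over $h$ proves the claim. ∎

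**Lemma 6.** *Suppose that $\mathbb P(\bigcap_k\mathcal E_k)\ge1-\delta/3$ and that $\sum_kW_k\le\Psi$ always. Suppose also that $\mathbb E_k\,\mathrm{reg}_k\le B_0+B_1\sqrt{\mathbb E_kW_k}$ on $\mathcal E_k$. Then with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le B_0K+B_1\sqrt{2K(\Psi+\log(3/\delta))}+H\sqrt{2K\log(3/\delta)} .$$

*Proof.* We have $W_k\in[0,1]$, and $e^{-x}\le1-x/2$ on $[0,1]$. Hence $\exp\sum_{i\le k}(\frac12\mathbb E_iW_i-W_i)$ is a supermartingale. By Markov's inequality,
$$\sum_k\mathbb E_kW_k\le2\Psi+2\log(3/\delta)$$
except with probability $\delta/3$. By the Azuma–Hoeffding inequality,
$$\sum_k(\mathrm{reg}_k-\mathbb E_k\,\mathrm{reg}_k)\le H\sqrt{2K\log(3/\delta)}$$
except with probability $\delta/3$. We finish by summing the hypothesis over $k$ and applying the Cauchy–Schwarz inequality. ∎

### D.5 Regret Bound of $\texttt{TRRL-MNL}$

*Proof of Theorem 2.* On $\mathcal E_k$, the bound (13) verifies the hypothesis of Lemma 5. Together with Lemma 4, this gives
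$$\mathbb E_k\,\mathrm{reg}_k\le\Delta+2\sigma H\sqrt{Md\,\mathbb E_kW_k}.$$

We bound $\sum_kW_k$ by the elliptical potential argument [19]. Write $w=w_{k,h}(s_h^k,a_h^k)$. By (1), $\det A_{k+1,h}\ge(1+\frac\kappa2w^2)\det A_{k,h}$. Also, $\det A_{K+1,h}\le(1+K\mathcal U/d)^d$. Since $x\le2\log(1+x)$ on $[0,1]$, we obtain
$$\sum_kW_k\le\Psi:=4\kappa^{-1}d\log(1+K\mathcal U/d).$$
Lemmas 6 and 7 now show that, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le K\Delta+\tilde{\mathcal O}\big(\sigma\sqrt{M/\kappa}\;dH\sqrt K\big).$$
Substituting the two values of $\sigma$ and using $H\sqrt K=\sqrt{HT}$ proves both parts. ∎

## Appendix E. Proof of the Exact Threshold (Theorem 4)

### E.1 Sufficiency

The condition on the caps is equivalent to $\Delta(2^{-M})=0$. If also $M\ge2$, then Theorem 2(b) with $\delta=1/K$ shows that the configuration is efficient.

### E.2 Necessity of the Condition on the Caps

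Suppose that $\Delta(2^{-M})>0$. Fix $\epsilon\in(0,1)$ with $\Delta((1-\epsilon)2^{-M})>0$. Given $K$, set
$$d=\lceil2^{M+4}\epsilon^{-2}\log(2K)\rceil,\qquad L_\theta=40M\epsilon^{-1}\sqrt{2\log(2KM)},\qquad\kappa=\min\{d^{-2},\tfrac14e^{-L_\theta}\}.$$
Then $d$, $L_\theta$, and $\kappa^{-1}$ are all $K^{o(1)}$. We show that every $\sigma$ gives expected regret $\Omega(K)$ on some MDP with these parameters.

*Case 1: $\sigma\ge2MH/\epsilon$.* The instance in Section C.3 satisfies Assumption 4 with the present $L_\theta$ and $\kappa$. Its analysis does not involve these two constants. So the regret is at least $K\Delta((1-\epsilon)2^{-M})$ with probability at least $1/2$.

*Case 2: $\sigma<2MH/\epsilon$.* Let $t=(\log3)/L_\theta$ and $\theta_1^*=L_\theta e_1$. At step $1$, the safe action leads to an absorbing state with reward $5/8$. The risky action has two absorbing reachable states. One has reward $1$ and feature $te_1$, and the other has reward $0$ and feature $0$. The risky action has value $\frac34(H-1)$.

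Until the risky action is first played, its score is $\frac12(H-1)+\sigma tN$. Except with probability $1/(2K)$, we have $N\le\sqrt{2\log(2KM)}$. In that case,
$$\sigma tN\le\frac{H\log3}{20}<\frac{H-1}8 .$$
So with probability at least $1/2$, the agent always plays the safe action, and its regret is $(H-1)K/8$.

### E.3 Necessity of Two Samples

Let $M=1$, $d=L_\theta=1$, and $\kappa=1/6$. A *sink* is an absorbing state with reward zero.

*Case 1: $\sigma\le K^{1/4}$.* Let $t=\big(2K^{1/4}\sqrt{2\log(4K)}\big)^{-1}$ and $\theta_2^*=1$. At step $1$, the safe action pays $\frac12+\frac t{10}$ and leads to a sink. The risky action leads to $x_+$ or $x_-$ with equal probability.

From each of $x_\pm$, the reachable states are a goal and a sink. The goal pays $1$ once and then leads to a sink. The features of the goal and the sink are $(t,0)$ at $x_+$ and $(0,-t)$ at $x_-$. The risky action therefore has value $e^t/(1+e^t)\ge\frac12+\frac t5$.

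Until the risky action is first played, $Y_2^k(x_\pm,\cdot)=\frac12\pm t\xi$ with $\xi\sim\mathcal N(0,\sigma^2)$. Except with probability $1/(2K)$, we have $|t\xi|\le\frac12$. Then no truncation occurs, the two perturbations cancel, and the risky score is exactly $\frac12$. So with probability at least $1/2$, the regret is at least $tK/10=\Omega(K^{3/4}/\sqrt{\log K})$.

*Case 2: $\sigma>K^{1/4}$.* At step $1$, one action pays $g=K^{-1/4}/2$ and leads to a sink. The other pays nothing and has two reachable sinks, with features $K^{-1/2}$ and $0$. Then $A_{k,1}\le2$ for all $k\le K$. The score of the second action is a centered Gaussian with standard deviation at least $\sigma/\sqrt{2K}\ge g$. This action is chosen with probability at least $\Phi(-1)$ in every episode, so the expected regret is at least $\Phi(-1)K^{3/4}/2$. ∎

## Appendix F. Linear MDP Extension (Theorem 5)

A linear MDP [11] has known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. We use the following consequence of its definition. For every $h$ and every $f:\mathcal S\to\mathbb R$, there is a vector $v_{h,f}$ such that
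$$r+P_hf=\phi^\top v_{h,f},\qquad\|v_{h,f}\|_2\le\sqrt d\,(1+\|f\|_\infty).$$
Write $\phi_h^i=\phi(s_h^i,a_h^i)$. We run Algorithm 1 with (1) and (2) replaced by
$$A_{k,h}=I_d+\sum_{i<k}\phi_h^i(\phi_h^i)^\top,\qquad\hat v_h^k=A_{k,h}^{-1}\sum_{i<k}\phi_h^i\big(r(s_h^i,a_h^i)+V_{h+1}^k(s_{h+1}^i)\big),$$
$$Y_h^k(s,a)=\max_m\phi(s,a)^\top\big(\hat v_h^k+\xi_{k,h}^{(m)}\big).$$
The notation of Appendix B applies with $\phi$ in place of $\hat\varphi_{k,h}$. We redefine the good event below.

### F.1 Proof of Theorem 5(a)

Let $\iota=\log(2dKHM\bar C/(\epsilon\delta))$ and $\beta=c_0\bar C\sqrt{Md\,\iota}$, where $c_0\ge1$ is a large absolute constant. Take $\sigma=5M\beta/\epsilon$. Let $b$, $\Delta$, and $U_h$ be as in case (a) of Section D.3, so that $\beta=b\sigma$.

*Regression error.* Let $\mathcal G_k$ be the event that $\Gamma_{k,h}\le\sigma\sqrt{MdHK}$ for all $h$. By Markov's inequality, $\mathbb P(\mathcal G_k^c\mid\mathcal F_k)\le1/K$. Put $R_0=2\bar CK+\sigma\sqrt{MdHK}$. On $\mathcal G_k$, each $V_h^k$ belongs to the class
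$$\mathcal V_h=\Big\{s\mapsto\max_{a,m}[\phi(s,a)^\top u_m]_0^{C_h}:\ \|u_1\|_2,\dots,\|u_M\|_2\le R_0\Big\}.$$
Set $\mathcal V_{H+1}=\{0\}$. The logarithm of the $1/K$-covering number of $\mathcal V_h$ is at most
$$Md\log(1+2R_0K)=\mathcal O\big(Md(\iota+\log c_0)\big).$$

Define $S_{k,h}(f)=\sum_{i<k}\phi_h^i\big(f(s_{h+1}^i)-P_hf(s_h^i,a_h^i)\big)$. Let $\mathcal E_k\in\mathcal F_k$ be the event that $\|S_{k,h}(f)\|_{A_{k,h}^{-1}}\le\beta/2$ for all $h$ and all $f\in\mathcal V_{h+1}$. For $c_0$ large enough, Lemma 8 and a union bound over $h$ give $\mathbb P(\bigcap_k\mathcal E_k)\ge1-\delta/3$.

For $f=V_{h+1}^k$, we have $\hat v_h^k-v_{h,f}=A_{k,h}^{-1}(S_{k,h}(f)-v_{h,f})$ and $\|v_{h,f}\|_2\le2\bar C\sqrt d\le\beta/2$. Hence, on $\mathcal E_k\cap\mathcal G_k$,
$$\big|Y_h^k-r-P_hV_{h+1}^k-\nu_{k,h}\big|\le b\sigma w_{k,h}\quad\text{pointwise}.\tag{14}$$

*Regret.* Let $X_k$ be the value of $r+P_1U_2+\nu_{k,1}-b\sigma w_{k,1}$ at $(s_1^k,\pi_1^*(s_1^k))$. Case (a) of Lemma 3 uses only the law of the perturbations, so it applies here. Since $\mathbb EN\ge b$, it gives $\mathbb E_kX_k\ge V_1^*(s_1^k)-\Delta$.

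On $\mathcal E_k\cap\mathcal G_k$, the bound (14) gives $V_h^k\ge U_h$ for $h\ge2$, as in Lemma 4. Together with Lemma 5, this yields
$$X_k\le Y_1^k(s_1^k,a_1^k)\le V_1^{\pi^k}(s_1^k)+R_k .$$
On all of $\mathcal E_k$, we therefore have $V_1^{\pi^k}(s_1^k)\ge X_k-R_k-(X_k)_+\mathbb 1_{\mathcal G_k^c}$. Also,
$$\big(\mathbb E_k(X_k)_+^2\big)^{1/2}\le2\bar C+\sigma\sqrt M\le2\sigma\sqrt M .$$
By the Cauchy–Schwarz inequality and Lemma 5, on $\mathcal E_k$,
$$\mathbb E_k\,\mathrm{reg}_k\le\Delta+2\sigma\sqrt{M/K}+2\sigma H\sqrt{Md\,\mathbb E_kW_k}.$$
The elliptical potential argument gives $\sum_kW_k\le2d\log(1+K/d)$, and Lemma 6 completes the proof. ∎

### F.2 Proof of Theorem 5(b)

Here $\Delta=1-(1-2^{-M})C_2>0$, so $1\le C_2<2$. Put $\eta=\Delta/6$ and $n=d-3$. We may assume that $\eta^4d$ exceeds a large absolute constant, since otherwise the claim is vacuous for suitable $c_1$ and $c_2$.

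*The instance.* At state $z$, the safe action leads to an absorbing state $y$ with reward $1-\eta$. The risky action leads to a uniformly random state among $x_1,\dots,x_n$, which are absorbing and have reward $1$. The rewards at $z$ are zero.

The features are the $d$ coordinate vectors, one each for the safe action, the risky action, $y$, and $x_1,\dots,x_n$. At a second state $z'$, both actions are copies of the safe action and share its feature. The first $\lfloor K/2\rfloor$ episodes start at $z'$, and the others start at $z$.

*The safe score.* In an episode that starts at $z$, the safe feature and $y$ have each been visited $m$ times, where $m+1\ge K/2\ge2\sigma^2d$. Hence
$$Y_1^k(z,\text{safe})\ge1-\eta-\frac2{m+1}-\frac{|N'|+|N''|}{\sqrt{2d}}\ge1-2\eta,$$
except with probability $4Me^{-\Omega(\eta^2d)}$.

*The risky score.* Let $n_0=\lceil\eta^2\sigma^2n/4\rceil$, so that $n_0\le\sigma^2d\le K/4$. Draw the outcomes of the risky action in advance. Let $n_i$ be the number of visits to $x_i$ among the first $n_0$ outcomes. By (5), except with probability $ne^{-\eta^2d/12}$, we have $n_i\le2n_0/n$ for all $i$. In that case, $n_i+1\le\eta^2\sigma^2$.

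Consider an episode before which the risky action has been played exactly $n_0$ times. Then
$$Y_2^k(x_i,\cdot)=\frac{n_i}{n_i+1}+\frac{\sigma N_i}{\sqrt{n_i+1}},$$
where the $N_i$ are independent. This score is negative whenever $N_i\le-\eta$. Consequently,
$$Y_1^k(z,\text{risky})\le C_2\sum_{i=1}^n\frac{n_i}{n_0}\mathbb 1\{N_i>-\eta\}+\frac{2|N_0|}{\eta\sqrt n}.$$
By (4), the first term has mean at most $C_2(1-2^{-M}+\eta/2)\le1-5\eta$. Since $\sum_i(n_i/n_0)^2\le2/n$, Hoeffding's inequality shows that it exceeds $1-4\eta$ with probability at most $e^{-\eta^2n/4}$. The second term exceeds $\eta$ with probability at most $2Me^{-\eta^4n/8}$.

Outside these events, the risky score is at most $1-3\eta$, and the safe action is chosen. By a union bound over episodes, the risky action is played at most $n_0$ times with the stated probability. The regret is then at least $\eta(K/2-n_0)\ge\Delta K/24$. ∎

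## Appendix G. Auxiliary Lemmas

**Lemma 7 (Concentration of the estimator [1, Lemma 1]).** *Under Assumptions 1–4, there is an explicit $\alpha\ge1$ with*
$$\alpha^2=\mathcal O\Big((\kappa^{-1}d+L_\theta^2)\log\frac{2KH(1+L_\theta)}{\kappa\delta}\Big)$$
*such that, with probability at least $1-\delta/3$, the estimator (1) satisfies $\|\theta_h^k-\theta_h^*\|_{A_{k,h}}\le\alpha$ for all $k\in[K]$ and $h\in[H]$.*

This form follows from the cited lemma by a union bound over $h$ and the inequality $\mathcal U\le\kappa^{-1/2}$. Its proof does not depend on how actions are chosen, and it is unaffected by Theorem 1.

**Lemma 8 (Uniform self-normalized bound [11, Lemma D.4]).** *Let $(x_i)$ be a state process adapted to a filtration $(\mathcal H_i)$. Let $\phi_i\in\mathbb R^d$ be $\mathcal H_{i-1}$-measurable with $\|\phi_i\|_2\le1$, and let $A_k=I_d+\sum_{i\le k}\phi_i\phi_i^\top$. Let $\mathcal V$ be a class of functions bounded by $B$ in absolute value, with $\varepsilon$-covering number $n_\varepsilon$ in the supremum norm. With probability at least $1-\delta$, for all $k$ and all $f\in\mathcal V$,*
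$$\Big\|\sum_{i\le k}\phi_i\big(f(x_i)-\mathbb E[f(x_i)\mid\mathcal H_{i-1}]\big)\Big\|_{A_k^{-1}}^2\le4B^2\Big(\frac d2\log(k+1)+\log\frac{n_\varepsilon}\delta\Big)+8k^2\varepsilon^2 .$$

**Lemma 9 (Gaussian singular values [20, Theorem II.13]).** *Let $Z$ be a $d\times M$ matrix of independent standard Gaussians, with $M\le d$. For $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $Z$ lie within $\sqrt M+t$ of $\sqrt d$.*

## Appendix H. Limitations

Our results characterize a family of algorithms, and they do not improve the minimax regret of MNL-MDPs. Theorem 4 concerns noise levels that may depend on $K$ but are constant across episodes. Exactly at the threshold, our upper bound has an additional factor $\kappa^{-1}$, and we do not know whether it is necessary. For linear MDPs, the lower bound is proved for $H=2$, and the boundary case is not covered. We neither verify nor refute the regret bound of $\texttt{ORRL-MNL}$, and we report no numerical experiments.
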